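\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\di}{\mathrm{d}}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\def\1{\mathbf{1}}

\begin{document}
\allowdisplaybreaks

\begin{center}
{\bf \Large A direct proof of empirical Bayes posterior contraction\\[3pt] for conditional densities}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Dirichlet process mixtures of Gaussian kernels with predictor-dependent weights are a natural model for a conditional density. Scricciolo (2015) stated that, with hyper-parameters estimated from the data, their posterior contracts at the rate $n^{-\beta/(2\beta+d)}$, up to a logarithmic factor, around a locally $\beta$-H\"older truth. We give a direct proof, for every $\beta$ and all dimensions, which uses no general contraction theorem and no earlier result on mixtures. The data-dependence of the prior is handled by one moment inequality, and the infinitely many components by the entropy of convex functions. The proof covers every truth in the class that depends on the predictor, and all the others except the location-scale transforms of the base density of the prior. A counterexample shows that this exception cannot be removed.
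\end{abstract}

\section{Introduction}

A conditional density describes how the whole distribution of a response changes with a set of predictors. A Bayesian can estimate it with a Gaussian mixture whose weights vary with the predictors. In practice the location and scale hyper-parameters of such a prior are often computed from the sample, and one would like to know that this does not spoil the rate of convergence.

For finite mixtures and a fixed prior, adaptive rates were obtained by \citet{NP}, who built on the approximation theory of \citet{STG}. Other priors with adaptive rates are studied by \citet{SG} and \citet{NS}. For data-dependent priors, \citet{PRS} proved consistency and \citet{DRRS} gave a general theorem on rates. \citet[Theorem 2.1]{S} combined these two lines of work to treat infinite mixtures with estimated hyper-parameters. That theorem is the subject of this note, and we know of no other proof of it.

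The original argument verifies the hypotheses of \citet{DRRS}. It transports the prior between nearby hyper-parameters, and follows the effect of the transport on Kullback--Leibler neighbourhoods, on sieves, on tests and on dyadic ranges of the bandwidth. We avoid this by making the two main likelihood bounds independent of the hyper-parameters. The denominator of the posterior is bounded below through one fixed density, and the likelihood is bounded above simultaneously for all mixtures with few active components. The remaining mixtures contribute so little that a crude Lipschitz bound in the hyper-parameters suffices.

The proof also settles two points that the original argument leaves open. First, the approximation theorem of \citet{STG} is applied there to a function that jumps at the boundary of the covariate cube. We construct the approximation directly, by an integration by parts. Second, the sieve is taken from the finite-mixture setting and makes no provision for the remaining infinitely many atoms, although an atom of tiny mass can carry most of the weight at some covariate values. This second point affects the statement, which can fail when the truth is the base density of the prior.

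Section \ref{sec:not} fixes the notation. The theorem is stated and proved in Section \ref{sec:rate}. Section \ref{sec:counter} contains the counterexample, which the proof does not use. Section \ref{sec:final} concludes, and the Appendix states the classical facts that we quote.

\subsection{Notation}\label{sec:not}

Let $\X\subset\mathbb R^{d_x}$ be the covariate space, $\Z=\X\times\mathbb R^{d_y}$ and $d=d_x+d_y$. Points of $\Z$ are written $z=(x,y)$ or $\xi=(u,v)$. The $N(0,\sigma^2I)$ density, in any dimension, is $\phi_\sigma$. For a multi-index $k$, $D^k$ is the corresponding derivative and $|k|$ is its order. The covariate has law $Q$ and density $q$. For conditional densities $f,f'$, let $P_f$ be the law with density $f(y|x)q(x)$, and put
\[
h^2(f,f')=\int_\Z(\sqrt f-\sqrt{f'})^2q,\qquad \|f-f'\|_1=\int_\Z|f-f'|\,q\le 2h(f,f').
\]
We write $\ell=\log n$. Positive constants $c,C$, and those implied by $\lesssim$, may change from line to line. They depend neither on $n$ nor on the hyper-parameters being estimated. Inequalities are asserted for large $n$.

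\section{Main Results}

Let $Z^{(n)}=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, be an i.i.d.\ sample from $P_0=P_{f_0}$. ``With high probability'' means on an event whose $P_0^n$-probability tends to one. For any function $f\ge0$, let $\Lambda(f)=\prod_{i\le n}(f/f_0)(Y_i|X_i)$. A prior $\Pi$ has posterior
\[
\Pi(B|Z^{(n)})=\int_B\Lambda\,\di\Pi\Big/\int\Lambda\,\di\Pi .
\]

\subsection{Concentration of the empirical Bayes posterior}\label{sec:rate}

\emph{The prior law.} A probability measure $F$ on $\Z$ and a bandwidth $\sigma>0$ define the conditional density
\begin{equation}\label{eq:model}
f_{F,\sigma}(y|x)=\frac{\int\phi_\sigma(z-\xi)\,\di F(\xi)}{\int\phi_\sigma(x-u)\,\di F(\xi)}.
\end{equation}
For $F=\sum_jp_j\delta_{(u_j,v_j)}$ this is
\[
\sum_jw_j(x)\phi_\sigma(y-v_j),\qquad w_j(x)=\frac{p_j\phi_\sigma(x-u_j)}{\sum_kp_k\phi_\sigma(x-u_k)}.
\]
Fix $c_0,\alpha>0$, a probability measure $\nu$ on $\X$, and a probability measure $G$ on $\mathbb R^{d_y}$ with density $g$. For $\theta=(\lambda,\tau)\in\mathbb R^{d_y}\times(0,\infty)$, let $G_\theta$ have density $g_\theta(y)=\tau^{-d_y}g((y-\lambda)/\tau)$. For $\gamma=(b,\theta)$, the prior $\Pi_\gamma$ is the law of $f_{F,\sigma}$ when
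\[
F\sim\mathrm{DP}(c_0\,\nu\times G_\theta)\quad\text{and}\quad\sigma\sim\mathrm{IG}(\alpha,b)\quad\text{independently}.
\]
The empirical Bayes posterior is $\Pi_\gamma(\cdot|Z^{(n)})$ evaluated at a statistic $\gamma=\hat\gamma_n$.

\subsubsection{Assumptions and statement}

\begin{enumerate}
\item[$(i)$] $\X=[0,1]^{d_x}$.
\item[$(ii)$] $q$ is bounded.
\item[$(iii)$] Let $r$ be the largest integer strictly below $\beta>0$. The function $f_0$ has derivatives up to order $r$ and, for some function $L$ and some $\tau_0\ge0$,
\[
|D^kf_0(\xi)-D^kf_0(z)|\le L(z)e^{\tau_0\|\xi-z\|^2}\|\xi-z\|^{\beta-r},\qquad |k|=r,\quad z,\xi\in\Z .
\]
Moreover, $(L/f_0)^2f_0$ and $(|D^kf_0|/f_0)^{2\beta/|k|}f_0$, $1\le|k|\le r$, are Lebesgue integrable over $\{f_0>0\}$.
\item[$(iv)$] For some $B_0,\tau_1>0$, $f_0(y|x)\lesssim\exp(-B_0\|y\|^{\tau_1})$ for all $x$ and large $\|y\|$.
\item[$(v)$] For some $C_0,p>0$, $g(y)\propto\exp(-C_0\|y\|^p)$ for large $\|y\|$. The measure $\nu\times G$ has a density that is bounded away from zero on compact subsets of $\Z$.
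\item[$(vi)$] $\|f_0-g_\theta\|_1>0$ for every $\theta$, where $g_\theta$ is viewed as a conditional density that is constant in $x$.
\end{enumerate}
For an arbitrary $a>0$, let
\[
K_n=\{(b,\lambda,\tau):\ \ell^{-a}\le b\le\ell^a,\ \ \|\lambda\|\le\ell^a,\ \ \ell^{-a}\le\tau\le\ell^a\}.
\]

\begin{thm}\label{th:main}
Assume $(i)$--$(vi)$. There is $t>0$ such that, for every statistic $\hat\gamma_n$ with $P_0^n(\hat\gamma_n\notin K_n)\to0$,
\[
P_0^n\,\Pi_{\hat\gamma_n}\big(h(f,f_0)>n^{-\beta/(2\beta+d)}(\log n)^t\,\big|\,Z^{(n)}\big)\to0 .
\]
The same holds for $\|f-f_0\|_1$. Assumption $(vi)$ can be omitted if $d_x\le2$ or if $G$ is Gaussian.
\end{thm}

Let us compare this with Theorem 2.1 of \citet{S}. The prior and the rate are the same, and the integrability in $(iii)$ is slightly weaker. We have written into the statement two requirements that appear there inside the proof: the logarithmic bounds on $K_n$, and the lower bound on the base measure in $(v)$. Neither can simply be deleted. If $b\to\infty$ fast enough, the posterior of $\sigma$ escapes to infinity. If $G$ vanishes on a ball, no mixture from the prior with $\theta=(0,1)$ gives that ball more than half of its mass. Finally, $(vi)$ is automatic when the law of $Y$ given $X$ depends on $X$. It therefore holds in the setting of a correctly specified predictor dimension, in which the original theorem is presented. Outside that setting the assertion can fail without it, by Theorem \ref{th:counter}.

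The proof bounds the denominator of the posterior (Lemmas \ref{lem:approx} and \ref{lem:den}) and then the numerator, where we distinguish two cases. If $\sigma$ is above a threshold, few atoms are active (Lemma \ref{lem:large}) and a parameter count controls the likelihood (Lemma \ref{lem:sparse}). If $\sigma$ is below it, so many atoms are active that the mixture behaves on average like $g_\theta$ (Lemma \ref{lem:small}), which the data reject.

Several ingredients come from earlier work. Correcting a mixing density by derivatives of the target is due to \citet{R}, \citet{KRV} and \citet{STG}. Removing boundary terms with a vanishing weight is familiar from score matching \citep{Hy}. Discretization by matching moments is from \citet{GV}. Lemma \ref{lem:sparse} is a one-step form of the likelihood bound of \citet{WS}. Its parameter count, and the passage from joint to conditional densities in Lemma \ref{lem:approx}, follow \citet{NP}. Realizing all the priors on one probability space and taking envelopes over a net of hyper-parameters is the idea of \citet{PRS} and \citet{DRRS}. The use of convex entropy in Lemma \ref{lem:large} has a counterpart for random polytopes \citep{Bru}.

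Throughout, $R=\ell^{2/\tau_1}$ and $\Z_n=\X\times[-R,R]^{d_y}$. By $(iv)$, $\int_{\Z\setminus\Z_n}f_0\le n^{-2}$, so the event $\Omega_n=\{Z_1,\dots,Z_n\in\Z_n\}$ has high probability. By continuity and $(iv)$, $f_0$ is bounded.

\subsubsection{The denominator}

Let $\sigma_n=n^{-1/(2\beta+d)}$, so that $n\sigma_n^{2\beta}=\sigma_n^{-d}$.

\begin{lem}\label{lem:approx}
There is a probability measure $F^*$ on $\Z_n$ such that $h(f_{F^*,\sigma_n},f_0)\lesssim\sigma_n^\beta$ and $F^**\phi_{\sigma_n}\ge n^{-C}$ on $\Z_n$.
\end{lem}

\begin{proof}
Write $\sigma=\sigma_n$ and fix an integer $K>2\beta$. For $u\in\X$, put $e_l(u)=u_l(1-u_l)$, $\rho=\prod_le_l^K$ and $\omega=\prod_l(1+\sigma/e_l)$. Define $\rho_\sigma(x)=\int_\X\rho(u)\phi_\sigma(x-u)\,\di u$ and
\[
\kappa(z,\xi)=\frac{\rho(u)\phi_\sigma(z-\xi)}{\rho_\sigma(x)},\qquad S\varphi(z)=\int_\Z\kappa(z,\xi)\varphi(\xi)\,\di\xi .
\]
If $\varphi\ge0$ and $F$ has density proportional to $\rho\varphi$, then $f_{F,\sigma}(\cdot|x)$ is $S\varphi(x,\cdot)$ normalized to integrate to one. So we look for $\varphi$ with $S\varphi$ close to $f_0$.

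Restricting each $u_l$ to lie between $\sigma$ and $2\sigma$ from $x_l$, in the direction of $1/2$, gives $\rho_\sigma(x)\gtrsim\prod_l(e_l(x)+\sigma)^K$. Also $\rho\omega^K=\prod_l(e_l+\sigma)^K\le1$, and $e_l(u)+\sigma\le(e_l(x)+\sigma)(1+\|z-\xi\|/\sigma)$. Hence, for any fixed $C$,
\begin{equation}\label{eq:kernel}
\kappa(z,\xi)\,\omega(u)^{2\beta}\,\|z-\xi\|^ie^{C\|z-\xi\|^2}\lesssim\sigma^i\phi_{2\sigma}(z-\xi),\qquad0\le i\le2\beta .
\end{equation}

\emph{Inverting $S$ on polynomials.} If $P$ has degree at most $r$, Taylor's formula gives
\[
P(z)\rho_\sigma(x)=\sum_{|j|\le r}\frac1{j!}\int_\Z\rho(u)D^jP(\xi)\,(z-\xi)^j\phi_\sigma(z-\xi)\,\di\xi .
\]
By the Hermite expansion of monomials, $(z-\xi)^j\phi_\sigma(z-\xi)$ is a combination, with numerical coefficients, of the functions $\sigma^{|j|+|i|}D_\xi^i\phi_\sigma(z-\xi)$, $i\le j$. Integrate by parts. There are no boundary terms, because $\rho$ vanishes to order $K>r$ on $\partial\X$. The factor multiplying $\phi_\sigma(z-\xi)$ becomes $\rho P$, from $j=0$, plus a combination of terms $\sigma^{|k|+|i'|}D^{i'}\!\rho\,D^kP$ with $k\ne0$ and $i'\le k$. Since $\sigma^{|i'|}|D^{i'}\rho|\lesssim\omega^{|i'|}\rho$, we obtain an operator $T$, not depending on $P$, such that
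\[
STP=P,\qquad T=\mathrm{Id}+\sum_{1\le|k|\le r}\chi_k(u)D^k,\qquad|\chi_k|\lesssim(\sigma\omega)^{|k|}.
\]

\emph{The error of $\varphi=Tf_0$.} Where $f_0>0$, let $W$ be the largest of $(L/f_0)^{1/\beta}$ and the $(|D^kf_0|/f_0)^{1/|k|}$, $1\le|k|\le r$, and let $B=f_0W^{2\beta}$. Elsewhere let $B=0$. By $(iii)$, $B$ is integrable. Distinguishing whether or not $\sigma\omega W$ is below a small constant, we get
\begin{equation}\label{eq:phi}
|\varphi-f_0|\le f_0+C(\sigma\omega)^{2\beta}B\qquad\text{a.e.}
\end{equation}
This includes the set $\{f_0=0\}$, on which the derivatives of $f_0$ vanish a.e.

Suppose $f_0(z)>0$, and let $P_z$ be the Taylor polynomial of $f_0$ at $z$ of degree $r$. Then $S\varphi(z)-f_0(z)=ST(f_0-P_z)(z)$ and
\[
|D^k(f_0-P_z)(\xi)|\lesssim L(z)e^{\tau_0\|\xi-z\|^2}\|\xi-z\|^{\beta-|k|},\qquad|k|\le r.
\]
By \eqref{eq:kernel}, $|S\varphi(z)-f_0(z)|\lesssim\sigma^\beta L(z)$. Thus $(S\varphi-f_0)^2/f_0\lesssim\sigma^{2\beta}B$ at $z$.

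Suppose $f_0(z)=0$. Expanding $f_0(z)$ about a point $\xi$ with $f_0(\xi)>0$ gives $1\lesssim e^{\tau_0\|z-\xi\|^2}(W(\xi)\|z-\xi\|)^i$ for some $i\in\{1,\dots,r\}\cup\{\beta\}$. Thus $f_0(\xi)\lesssim e^{C\|z-\xi\|^2}\|z-\xi\|^{2\beta}B(\xi)$. By \eqref{eq:kernel} and \eqref{eq:phi}, $|S\varphi(z)|\lesssim\sigma^{2\beta}(B*\phi_{2\sigma})(z)$. The two cases together give
\begin{equation}\label{eq:hell}
\int_\Z\big(\sqrt{(S\varphi)^+}-\sqrt{f_0}\big)^2\lesssim\sigma^{2\beta}.
\end{equation}

\emph{Positivity.} Put $\varphi^*=(\varphi^++1/n)\1_{\Z_n}$. By \eqref{eq:phi},
\[
|\varphi^*-\varphi|\le C(\sigma\omega)^{2\beta}B+n^{-1}\1_{\Z_n}+2f_0\1_{\Z\setminus\Z_n}.
\]
By \eqref{eq:kernel}, $\int_\Z|S\varphi^*-S\varphi|\lesssim\sigma^{2\beta}$, so \eqref{eq:hell} holds for $\varphi^*$ too. Let $F^*$ have density proportional to $\rho\varphi^*$. Normalizing a vector at most doubles its distance from a unit vector. Applying this in $L^2(\di y)$ for each $x$, and using $(ii)$, gives the Hellinger bound. Finally $\int\rho\varphi^*\lesssim1$, so on $\Z_n$ we have $F^**\phi_\sigma\gtrsim\rho_\sigma/n\gtrsim\sigma^{Kd_x}/n$.
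\end{proof}

\begin{lem}\label{lem:den}
There is $t_0>0$ such that, with $m=\sigma_n^{-d}\ell^{t_0}$, we have $\inf_{\gamma\in K_n}\int\Lambda\,\di\Pi_\gamma\ge e^{-m}$ with high probability.
\end{lem}

\begin{proof}
Let $f^*=f_{F^*,\sigma_n}$. On $\Z_n$, both its numerator and its denominator in \eqref{eq:model} lie between $n^{-C}$ and $n^C$.

Cut $\Z_n$ into $O(R^{d_y}\sigma_n^{-d})$ boxes of diameter at most $\sigma_n$. On each box, use (A2) to replace $F^*$ by a measure with $O(\ell^d)$ atoms and the same moments of degree less than $k=\lceil\ell\rceil$. The result is a probability measure $F^\circ$ with $N\le\sigma_n^{-d}\ell^C$ atoms $\xi_j^\circ\in\Z_n$. By Fourier inversion, the $k$th directional derivatives of $\phi_1$ are bounded by $\sqrt{k!}$. Taylor's formula on each box then shows that both integrals in \eqref{eq:model} change by at most $2\sigma_n^{-d}/\sqrt{k!}$, which is smaller than any power of $n$.

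Write the weights of $F^\circ$ in stick-breaking form, with proportions $V_1^\circ,\dots,V_N^\circ$ and $V_N^\circ=1$. In the stick-breaking representation (A1) of the prior, consider the event
\[
|\sigma-\sigma_n|\le\eta,\qquad|V_j-V_j^\circ|\le\eta,\qquad\|(u_j,v_j)-\xi_j^\circ\|\le\eta\qquad(j\le N).
\]
On it, the integrals in \eqref{eq:model} differ from those for $(F^\circ,\sigma_n)$ by at most $n^C\eta$. Taking $\eta=n^{-C_1}$ with $C_1$ large, we get $f_{F,\sigma}\ge(1-1/n)f^*$ on $\Z_n$. Uniformly in $\gamma\in K_n$, each condition on a $V_j$ has probability at least $n^{-C}$. By $(v)$, each condition on an atom has probability at least $e^{-\ell^C}$. The condition on $\sigma$ has probability at least $e^{-\ell^C/\sigma_n}$. By independence, on $\Omega_n$,
\[
\inf_{\gamma\in K_n}\int\Lambda\,\di\Pi_\gamma\ge\exp(-\sigma_n^{-d}\ell^C)\,\Lambda(f^*).
\]

The variables $U_i=\sqrt{f^*/f_0}(Z_i)-1$ have mean $-h^2(f^*,f_0)/2$ and second moment at most $h^2(f^*,f_0)$. On $\Omega_n$ we have $1+U_i\ge n^{-C}$, so $\log(1+U_i)\ge U_i-C\ell U_i^2$. The variable $|\sum_iU_i|+C\ell\sum_iU_i^2$ has mean $O(\ell\sigma_n^{-d})$. By Markov's inequality, $\log\Lambda(f^*)\ge-\ell^2\sigma_n^{-d}$ with high probability.
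\end{proof}

\subsubsection{The numerator}

Let $J$ be the least $d_x$th power of an integer with $J\ge m\ell^{a+1}$, and set
\[
s=J^{-1/d_x},\qquad M=J\ell,\qquad\sigma_*=s/\sqrt M,\qquad n\epsilon_n^2=M\ell^3 .
\]
Then $M\le n$, $\sigma_*^{-2}\le n^3$, and $\epsilon_n\le n^{-\beta/(2\beta+d)}\ell^t$ for some $t$.

We realize the priors on one space, with probability $\PP$ and expectation $\EE$. Take, independently, a Poisson process $(\Gamma_j,u_j)_j$ on $(0,\infty)\times\X$ with intensity $c_0w^{-1}e^{-w}\di w\,\nu(\di u)$, an i.i.d.\ sequence $\zeta_j\sim G$, and $\sigma\sim\mathrm{IG}(\alpha,\ell^{-a})$. Put $\Gamma=\sum_j\Gamma_j$, $p_j=\Gamma_j/\Gamma$ and
\[
f_\theta(y|x)=\sum_jw_j(x)\phi_\sigma(y-\lambda-\tau\zeta_j).
\]
By (A1), $f_\theta$ has law $\Pi_{(\ell^{-a},\theta)}$, and $\PP(|\log\Gamma|>M)\le e^{-cM}$. The weights $w_j$ do not depend on $\theta$. Other values of $b$ need no separate treatment, since comparing inverse-gamma densities gives
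\begin{equation}\label{eq:b}
\Pi_{(b,\theta)}\le\ell^{2a\alpha}\,\Pi_{(\ell^{-a},\theta)},\qquad\ell^{-a}\le b\le\ell^a .
\end{equation}

Call a mixture \emph{sparse} if $\sigma\ge\sigma_*$ and there is a set $I$ of at most $M\ell$ indices such that
\[
\sup_{x\in\X}\sum_{j\notin I}w_j(x)\le e^{-M},\qquad\min_{j\in I}p_j\ge e^{-n^4}.
\]
Whether $f_\theta$ is sparse does not depend on $\theta$.

\begin{lem}\label{lem:large}
Given any $\sigma\ge\sigma_*$, the mixture is sparse with $\PP$-probability at least $1-e^{-cM}$.
\end{lem}

\begin{proof}
We have $\sup_xw_j(x)=p_je^{\psi(u_j)}$, where
\[
\psi(u)=\sup_{x\in\X}\log\frac{\phi_\sigma(x-u)}{\sum_kp_k\phi_\sigma(x-u_k)}\in\Big[0,\frac{d_x}{2\sigma^2}\Big],\qquad u\in\X .
\]
The function $\sigma^2\psi(u)+\|u\|^2/2$ is a supremum of affine functions with slopes in $\X$. It is therefore convex and $\sqrt{d_x}$-Lipschitz, and its values lie in $[0,d_x]$. By (A3) with $\varepsilon=s^2$, there is a non-random family of at most $e^{CJ}$ functions, one of which, say $\tilde\psi$, satisfies $\|\psi-\tilde\psi\|_\infty\le s^2/\sigma^2\le M$.

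For each fixed member $\tilde\psi$ of the family, the numbers $\tilde w_j=\Gamma_je^{\tilde\psi(u_j)}$ form a Poisson process. Its intensity is at most $c_0\,\di w/w$, because this measure is invariant under scaling. So the number of the $\tilde w_j$ in $[e^{-4M},e^{2M}]$ is Poisson with mean at most $6c_0M$, and the sum of those below $e^{-4M}$ has mean at most $c_0e^{-4M}$. Except with probability $Ce^{-M}$, the number is at most $M\ell$ and the sum is at most $e^{-3M}$. Except with probability $e^{-cM}$, this holds for the whole family, and also $|\log\Gamma|\le M$.

Now take the member $\tilde\psi$ close to $\psi$. Each $\tilde w_j$ is within a factor $e^{2M}$ of $\sup_xw_j(x)$, and in particular $\tilde w_j\le e^{2M}$. Hence $I=\{j:\tilde w_j\ge e^{-4M}\}$ has at most $M\ell$ elements, and $\sum_{j\notin I}\sup_xw_j(x)\le e^{-M}$. For $j\in I$ we have $p_j\ge e^{-6M-d_x/(2\sigma^2)}\ge e^{-n^4}$.
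\end{proof}

\begin{lem}\label{lem:sparse}
With high probability, $\Lambda(f)\le e^{-M}$ for all sparse $f$ with $h(f,f_0)>\epsilon_n$.
\end{lem}

\begin{proof}
Deleting the atoms outside $I$ changes $f$ by at most $e^{-M}\sigma_*^{-d_y}$. Projecting the $v_j$ onto the ball of radius $n^4$ changes $f$ by $O(n^{-4})$ on $\Z_n$, since $\phi_\sigma(y)\lesssim\|y\|^{-d_y}$ uniformly in $\sigma$. What remains is determined by $1/\sigma$ and $(\log p_j,u_j,v_j)_{j\in I}$. These are $O(M\ell)$ numbers in $[-n^4,n^4]$, and on $\Z_n$ the dependence on them is Lipschitz with constant $n^C$. So the set of densities in the statement has a subset of size at most $e^{CM\ell^2}$ that approximates it within $n^{-2}$, uniformly on $\Z_n$. For $f'$ in this subset,
\[
P_0^n\big[\1_{\Omega_n}\Lambda(f'+n^{-2})^{1/2}\big]\le\big(1-\epsilon_n^2/2+CR^{d_y}/n\big)^n\le e^{-M\ell^3/3}.
\]
Markov's inequality and a union bound finish the proof.
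\end{proof}

\begin{lem}\label{lem:small}
Fix $\delta>0$. Uniformly in $\sigma<\sigma_*$, in $\theta$ with $\tau\ge\ell^{-a}$, and in Borel sets $A\subset\Z$,
\[
\PP\big(P_{f_\theta}(A)>P_{g_\theta}(A)+3\delta\,\big|\,\sigma\big)\le e^{-cJ}.
\]
\end{lem}

\begin{proof}
Cut $\X$ into $J$ cubes of side $s$. Call a cube \emph{void} if it contains no $u_j$ with $\Gamma_j\ge e^{-M}$. A union $U$ of cubes with $Q(U)>\delta$ has $\nu(U)\ge c$, by $(ii)$ and $(v)$. All its cubes are void with probability at most $\exp(-c_0\nu(U)M/e)$. There are $2^J$ unions. So, except with probability $e^{-cM}$, the void cubes have total $Q$-measure at most $\delta$, and $\Gamma\le e^M$. Condition on such a realization of the Poisson process.

Let $\X_j=\{x\in\X:\|x-u_j\|^2\le(d_x+6)s^2\}$. If the cube containing $x$ is not void, some atom with $p_k\ge e^{-2M}$ has $\|x-u_k\|^2\le d_xs^2$. Hence
\[
\sum_{j:\,x\notin\X_j}w_j(x)\le e^{2M-3s^2/\sigma^2}\le e^{-M}.
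\]
It follows that $P_{f_\theta}(A)\le\delta+e^{-M}+\sum_jH_j$, where
\[
H_j=\int_A\1_{\X_j}(x)\,w_j(x)\,\phi_\sigma(y-\lambda-\tau\zeta_j)\,q(x)\,\di x\,\di y .
\]
The $H_j$ are independent, with $0\le H_j\le a_j:=\int_{\X_j}w_jq$. Since $a_j\le C/J$ and $\sum_ja_j\le1$, we have $\sum_ja_j^2\le C/J$. The mean of $\sum_jH_j$ is at most
\[
P_{g_\theta*\phi_\sigma}(A)\le P_{g_\theta}(A)+\int|g*\phi_{\sigma/\tau}-g|=P_{g_\theta}(A)+o(1),
\]
because $\sigma/\tau\le\sigma_*\ell^a\to0$. By (A4), the sum exceeds its mean by $\delta$ with probability at most $e^{-cJ}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The function $\theta\mapsto\|f_0-g_\theta\|_1$ is continuous. It tends to $2$ as $\|\lambda\|+|\log\tau|\to\infty$, since the mass of $g_\theta$ then concentrates on balls of vanishing volume or leaves every compact set. By $(vi)$ its infimum is positive. So there is $\delta\in(0,1/5]$ such that the sets $A_\theta=\{f_0>g_\theta\}$ satisfy $P_0(A_\theta)\ge P_{g_\theta}(A_\theta)+5\delta$ for all $\theta$.

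Let $\eta=n^{-C_2}$, and let $\Theta$ be an $\eta$-net, of size polynomial in $n$, of the range of $\theta$ in $K_n$. Since $\|\nabla\phi_\sigma\|\le\sigma^{-d_y-1}$, whenever $\|\theta'-\theta\|\le\eta$ we have
\[
f_{\theta'}\le\bar f_\theta:=f_\theta+\eta\,\sigma^{-d_y-1}\sum_jw_j(x)(1+\|\zeta_j\|).
\]
Let $\Delta=\int_{\Z_n}(\bar f_\theta-f_\theta)q$. The $\zeta_j$ are independent of $\sigma$ and of the weights. Jensen's inequality, the gamma law of $1/\sigma$ and $(v)$ give
\begin{equation}\label{eq:moment}
\EE\Delta^{2n}\le\{(2R)^{d_y}\eta\}^{2n}\;\EE\sigma^{-2n(d_y+1)}\;\EE(1+\|\zeta_1\|)^{2n}\le(\eta n^C)^{2n}\le n^{-2n},
\end{equation}
once $C_2$ is large enough.

For $\theta\in\Theta$, let $E_\theta$ be the event $\{P_{f_\theta}(A_\theta)\le P_0(A_\theta)-2\delta\}$. Let $E'_\theta$ be the event that $E_\theta$ fails and the mixture is not sparse. By Lemmas \ref{lem:large} and \ref{lem:small}, $\PP(E'_\theta)\le e^{-cJ}$. By \eqref{eq:b} and Lemma \ref{lem:sparse}, with high probability,
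\begin{equation}\label{eq:num}
\sup_{\gamma\in K_n}\int_{h(f,f_0)>\epsilon_n}\Lambda\,\di\Pi_\gamma\le\ell^{2a\alpha}\Big\{e^{-M}+\sum_{\theta\in\Theta}\EE\big[\Lambda(\bar f_\theta)(\1_{E'_\theta}+\1_{E_\theta})\big]\Big\}.
\end{equation}
Let $\Omega_n'$ be the part of $\Omega_n$ on which each $A_\theta$, $\theta\in\Theta$, contains at least $n\{P_0(A_\theta)-\delta\}$ observations. By (A4), it has high probability. We bound the expectation of each term of \eqref{eq:num} on $\Omega'_n$.

For $E'_\theta$, Fubini's theorem, the Cauchy--Schwarz and Minkowski inequalities, and \eqref{eq:moment} give
\[
P_0^n\1_{\Omega'_n}\EE[\Lambda(\bar f_\theta)\1_{E'_\theta}]\le\EE[(1+\Delta)^n\1_{E'_\theta}]\le(1+1/n)^n\,\PP(E'_\theta)^{1/2}\le e^{-cJ}.
\]
For $E_\theta$, put $\chi=\exp\{\delta(\1_{A_\theta}-P_0(A_\theta)+\delta)\}\le2$. On $\Omega'_n$ we have $\prod_i\chi(Z_i)\ge1$. On $E_\theta$, (A4) gives $\int\chi\,\di P_{f_\theta}\le e^{-7\delta^2/8}$. So, by Minkowski's inequality and \eqref{eq:moment} again,
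\[
P_0^n\1_{\Omega'_n}\EE[\Lambda(\bar f_\theta)\1_{E_\theta}]\le\EE(e^{-7\delta^2/8}+2\Delta)^n\le(e^{-7\delta^2/8}+2/n)^n\le e^{-cn}.
\]
By Markov's inequality, \eqref{eq:num} is at most $e^{-cJ}$ with high probability. With Lemma \ref{lem:den} we obtain, with high probability,
\begin{equation}\label{eq:unif}
\sup_{\gamma\in K_n}\Pi_\gamma\big(h(f,f_0)>\epsilon_n\,\big|\,Z^{(n)}\big)\le e^{m-cJ}\to0 .
\end{equation}
This proves the theorem under $(vi)$. The $L^1$ statement follows from $\|f-f_0\|_1\le2h(f,f_0)$.

Without $(vi)$, take $E_\theta$ empty, so that $E'_\theta$ is the event that the mixture is not sparse. Since $\PP(\sigma<\sigma_*)\le2^\alpha\exp\{-\ell^{-a}/(2\sigma_*)\}$, the same argument bounds \eqref{eq:num} by $e^{-cJ'}$, where $J'=\min(J,\ell^{-a}/\sigma_*)$. If $d_x\le2$, then $1/\sigma_*\ge J$, so $J'\ge m\ell$ and we conclude as before. If $G$ is Gaussian and $(vi)$ fails, we may take $f_0=g_\theta$ for some $\theta$, and this function satisfies $(iii)$ with every smoothness index. Lemma \ref{lem:den} then bounds the denominator below by $\exp(-n^\varepsilon)$ for any $\varepsilon>0$, while $J'$ exceeds a fixed positive power of $n$.
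\end{proof}

\subsection{Inconsistency when the truth is the base density}\label{sec:counter}

When $\sigma$ is very small, almost every observation is served by its own atom. The responses then look, under the prior, like a sample from $G_\theta$, although each individual mixture is far from $g_\theta$. This is the mechanism of the counterexample of \citet{BSW}. \citet{Li} discusses a related pull towards the base measure in mixtures of Dirichlet processes.

\begin{thm}\label{th:counter}
Let $d_x=d_y=21$, let $\nu=Q$ be uniform on $[0,1]^{d_x}$, let $c_0=\alpha=1$, and let $\gamma=(1,0,1)$ be fixed. Take
\[
f_0(y|x)=g(y)=\tfrac12\phi_1(y)+\tfrac12\prod_l(1-|y_l|)^+ .
\]
Then $(i)$--$(v)$ hold with $\beta=1$, but $P_0^n\,\Pi_\gamma(\|f-f_0\|_1\le1\,|\,Z^{(n)})\to0$.
\end{thm}

\begin{proof}
The function $g$ is Lipschitz, with $\|\nabla g(y)\|\lesssim e^{-9\|y\|^2/20}$ a.e. So $(iii)$ holds with $\tau_0=4$ and $L=Ce^{-2\|y\|^2/5}$. Even $(L/f_0)^3f_0$ is integrable, which gives the stronger form of $(iii)$ in \citet{S}. The other assumptions are clear. We use the stick-breaking representation.

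\emph{The numerator.} First let $\sigma>n^{-1/20}$. Let $\omega$ be an odd multiple of $\pi$ of order $n^{1/20}\ell$. The mean of $\cos(\omega y_1)$ is at least $2/\omega^2$ under $P_0$, and at most $e^{-\omega^2\sigma^2/2}\le e^{-c\ell^2}$ under $P_f$. By (A4), its sample mean exceeds $1/\omega^2$ with high probability, while the same event has $P_f^n$-probability at most $\exp(-cn^{4/5}\ell^{-4})$.

Now let $\sigma\le n^{-1/20}$ and $N=\lceil C(n+\sigma^{-2})\rceil$. For all $x$, $\sum_{j>N}w_j(x)\le e^{d_x/(2\sigma^2)}\sum_{j>N}p_j$. Given $\sigma$, the right side has mean $e^{d_x/(2\sigma^2)}2^{-N}\le e^{-2n}$. So, except with prior probability $e^{-n}$, every $f(\cdot|x)$ gives mass $1-o(1)$ to the union of the balls of radius $\sigma\ell$ about $v_1,\dots,v_N$. This union has volume $O(N\sigma^{21}\ell^{21})=o(1)$, and hence $\|f-f_0\|_1>1$.

By Fubini's theorem and Markov's inequality, the two cases give $\int_{\|f-f_0\|_1\le1}\Lambda\,\di\Pi_\gamma\le\exp(-n^{0.79})$ with high probability.

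\emph{The denominator.} In this proof define $s$ by $s^{21}=n^{-5/4}$. Call $X_i$ \emph{crowded} if another design point lies within $4s$ of it. The number $k$ of crowded points has mean $O(n^{3/4})$, so $k\le n^{3/4}\ell$ with high probability. Fix such a design, let $N'=\lceil n^{5/4}\ell^2\rceil$, and consider three independent prior events:
\begin{enumerate}
\item[$(a)$] $n^{-3/4}\le\sigma\le2n^{-3/4}$;
\item[$(b)$] for $j\le k$, $V_j\in[1/n,2/n]$ and $u_j$ is within $n^{-3/4}$ of the $j$th crowded point;
\item[$(c)$] each $X_i$ is within $s$ of some $u_j$ with $k<j\le k+N'$, and $\prod_{k<j\le k+N'}V_j(1-V_j)\ge e^{-N'\ell}$.
\end{enumerate}
Their probabilities are at least $\exp(-n^{3/4})$, $n^{-Ck}$ and $1-ne^{-c\ell^2}-2/\ell$, respectively. When all three occur, the $j$th crowded point gives weight at least $p_je^{-1/2}\ge1/(4n)$ to the $j$th atom. Also $s^2/\sigma^2\ge n^{4/3}$, so at each $X_i$ the atoms farther than $2s$ have total weight at most $2\exp\{N'\ell-3s^2/(2\sigma^2)\}\le1/n$.

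Expand $\prod_if(Y_i|X_i)$ as a sum over assignments of observations to atoms. Keep only the assignments that send the $j$th crowded point to the $j$th atom, and every other point to an atom within $2s$ of it. These assignments are injective, and their total weight is at least $(4n)^{-k}(1-1/n)^n$. For each of them, integrating out the $v_j$ gives $\prod_i(g*\phi_\sigma)(Y_i)$. Moreover $g*\phi_\sigma\ge(1-C\sigma)g$. Indeed, this is explicit for the Gaussian part of $g$, while the other part is Lipschitz and supported where $g\ge c$. Altogether, $\int\Lambda\,\di\Pi_\gamma\ge\exp(-Cn^{3/4}\ell^2)$ with high probability. Comparison with the numerator completes the proof.
\end{proof}

\section{Final Remarks}\label{sec:final}

The bound \eqref{eq:unif} holds for all $\gamma\in K_n$ at once. Any rule that selects the hyper-parameters within $K_n$ therefore attains the rate, including maximization of the marginal likelihood over $K_n$.

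We have not treated the dimension reduction result of \citet[Theorem 2.2]{S}. Theorem \ref{th:counter} shows that its case of no relevant covariates needs an additional hypothesis. The dimensions in the counterexample were chosen for convenience. By Theorem \ref{th:main}, any such example must have $d_x\ge3$, a non-Gaussian $G$, and a truth equal to some $g_\theta$.

\section*{Appendix}

We use the following classical facts.

\begin{enumerate}
\item[(A1)] \emph{Representations of the Dirichlet process} \citep{Se,F}. Let $(u_j,v_j)$ be i.i.d.\ from $\nu\times G_\theta$. Independently, let $V_j$ be i.i.d.\ $\mathrm{Beta}(1,c_0)$, and put $p_j=V_j\prod_{i<j}(1-V_i)$. Then $\sum_jp_j\delta_{(u_j,v_j)}\sim\mathrm{DP}(c_0\,\nu\times G_\theta)$. The same law results if $(\Gamma_j,u_j)_j$ is a Poisson process with intensity $c_0w^{-1}e^{-w}\di w\,\nu(\di u)$, the $v_j$ are independent marks from $G_\theta$, and $p_j=\Gamma_j/\sum_k\Gamma_k$. Here $\sum_k\Gamma_k\sim\mathrm{Gamma}(c_0,1)$.

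\item[(A2)] \emph{Carath\'eodory's theorem.} Given a finite measure on a compact subset of $\mathbb R^d$ and $k$ continuous functions, there is a measure supported on at most $k+1$ points of that set with the same mass and the same integrals of these functions.

\item[(A3)] \emph{Entropy of convex functions} (\citealp{Bro}; see also \citealp{GS}). For $0<\varepsilon<1$, the convex functions on $[0,1]^k$ whose absolute value and Lipschitz constant are at most $A$ can be covered by $\exp(C\varepsilon^{-k/2})$ balls of radius $\varepsilon$ in the supremum norm, where $C$ depends only on $k$ and $A$.

\item[(A4)] \emph{Hoeffding's inequalities} \citep{Ho}. If $H$ takes values in an interval of length $a$, then $\mathrm Ee^{\delta(H-\mathrm EH)}\le e^{\delta^2a^2/8}$ for all real $\delta$. If the $H_j\in[0,a_j]$ are independent and $\sum_ja_j<\infty$, then for $\delta>0$ the sum $\sum_j(H_j-\mathrm EH_j)$ exceeds $\delta$ with probability at most $\exp(-2\delta^2/\sum_ja_j^2)$. The same bound holds for the lower tail.
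\end{enumerate}

\end{document}
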